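# Lower Bounds and Stepsize-Dependent Rates for Entropic PDHG on Random Fair Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair resource allocation problems often have a huge number $I$ of users and few coupling constraints. Chen, Lu, Shan, Yang and Zhou solve them by an entropic primal-dual hybrid gradient algorithm and prove an ergodic $O(1/N)$ rate for stepsizes with $\tau\sigma=O(1/I)$. We determine how far this rate can be improved on random instances. We assume independent users with regular cost densities, binding budgets, exactly enforced fairness and a nondegenerate expected dual function, and we measure the largest per-user error over iterations $N,\dots,2N$. With high probability, from any fixed initial multiplier other than the limiting optimal one, all constant stepsizes with $\tau\sigma=O(1/I)$ leave an error $\Omega(N^{-2})$ for $N\le\sqrt I$. Suitable stepsizes attain this order for $N\le(I/\ln I)^{1/3}$. Smaller dual stepsizes give a continuum of slower rates. Fix $\tau$ and $s=\sigma I$, and suppose that the dual Hessian is $\mu$ times the identity and $\rho=3/4+s\mu/2<2$. Then, for almost every initial multiplier, the error has exact order $N^{-\rho}$ up to a horizon $I^\zeta$, where $\zeta$ can approach $4/3$ as $s\to0$. For general Hessians, the extreme eigenvalues give two-sided bounds.

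**Keywords.** Average-case analysis; Bregman distance; Last iterate; Lower bound; Primal-dual hybrid gradient; Resource allocation problem.

## 1. INTRODUCTION

In advertising, cloud computing and loan management, a large population of users is assigned to a few items under budget and fairness requirements. Let there be $I$ users and $J$ items, and let $\Delta\subset\mathbb R^J$ be the unit simplex. Chen, Lu, Shan, Yang and Zhou [9] study the resource allocation problem (RAP)

$$\min_{x_1,\dots,x_I\in\Delta}\Big\{\sum_i c_i^\top x_i+\beta h\Big(\sum_iR_i^\top x_i-p\Big)\ \text{ s.t. }\ \sum_iM_i^\top x_i\le b\Big\}.\tag{1.1}$$

Here $c_i\in\mathbb R^J$ contains costs, $M_i\in\mathbb R^{J\times K}$ consumptions and $R_i\in\mathbb R^{J\times T}$ fairness weights, and $h$ is convex. They propose a primal-dual hybrid gradient algorithm with the entropic Bregman distance (B-PDHG), in which one iteration costs one round of communication. Their Theorem 4.1 gives an ergodic $O(1/N)$ rate if

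$$\tau\sigma\max\Big\{2\sum_i\|M_i\|^2,\ 1+2T\sum_i\delta_i^2\Big\}\le1,\tag{1.2}$$

where $\delta_i$ is the largest column norm of $R_i$.

One might hope for much more on a typical instance. A large population makes the dual function nearly smooth and strongly convex around its minimizer, which suggests a linear rate. We show that the rate is instead a power law for a number of iterations polynomial in $I$.

Our results hold with high probability in the random model of Assumption 3.1. They concern constant stepsizes, the uniform initial allocation, and the largest per-user error $\mathcal E_N$ over iterations $N,\dots,2N$. Fairness is enforced exactly in (1)–(3) below. In (1) and (4), the initial multiplier differs from the limiting optimal one.

1. All stepsizes with $\tau\sigma=O(1/I)$ give $\mathcal E_N=\Omega(N^{-2})$ for $N\le\sqrt I$, even if they are tuned to the instance and to $N$. This order is attained under (1.2) for $N\le(I/\ln I)^{1/3}$.
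2. For fixed $\tau$ and $s=\sigma I$, and almost every initial multiplier, the exponent of $\mathcal E_N$ lies between $3/4+s\mu_-/2$ and $3/4+s\mu_+/2$, provided the latter is below $2$. Here $\mu_\pm$ are the extreme eigenvalues of the dual Hessian. This regime lasts polynomially long, and for small $s$ it lasts for more iterations than there are users.
3. The stepsize restriction in (1) cannot be dropped. Without it, $\mathcal E_N\le\varepsilon$ is reached with $N=O(\ln^5(1/\varepsilon))$ for small $\varepsilon\ge(\ln I)^6/I$.
4. If $h$ is an exact norm penalty and the auxiliary fairness variable starts at distance of order $I$ from zero, then stepsizes with $\tau\sigma=O(1/I)$ leave a constant error for $\Omega(\sqrt I)$ iterations.

These lower bounds concern B-PDHG, not the complexity of (1.1) itself.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. The proofs are in Appendix A.

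## 2. RELATED WORK

**2.1. Random RAPs and entropic smoothing.** Li and Ye [12] study the convergence of the multipliers of random allocation programs to those of an expected dual problem. On a fixed linear program, the bias of an entropic penalty with weight $1/t$ is exponentially small in $t$ [10]. In semi-discrete optimal transport it has order $t^{-2}$, as Altschuler, Niles-Weed and Stromme showed [1]. Their phenomenon is the source of our exponent $2$, and Lemma A.2 is a finite-sample version of it for arbitrary multipliers. It does not by itself give a lower bound for B-PDHG, because a large $\tau$ makes the bias negligible.

**2.2. PDHG.** Ergodic $O(1/N)$ rates are proved in [7] and, for Bregman distances, in [8, 9, 11]. In the Euclidean case, the sharp worst-case bound on $\tau\sigma$ is $4/3$ divided by the squared operator norm; see [3] and its references. In our model all these conditions force $\tau\sigma=O(1/I)$. The lower bounds of [15] use worst-case instances whose number of constraints grows with $N$. Xiong [17] gives upper bounds for restarted Euclidean PDHG on random linear programs.

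**2.3. Last iterates of entropic methods.** Optimistic multiplicative weights converges [14], but has no uniform last-iterate rate [6]. Burns and Liang [5] represent the primal iterates of entropic mirror prox by averaged multipliers and a decreasing temperature, and they pose non-ergodic guarantees for that method as an open problem. We use the same kind of representation. Our energy with a cross term is a standard device for damped oscillators, used in optimization in [2, 16]. We know of no earlier version of the exponent $3/4+s\mu/2$, or of a last-iterate lower bound for B-PDHG on random instances that is uniform in the stepsizes.

## 3. NOTATION AND PROBLEM REFORMULATION

**3.1. Notation.** Norms are Euclidean or spectral. Put $d=K+T\ge1$ and $\Lambda=\mathbb R_+^K\times\mathbb R^T$, and let $\Pi$ be the projection onto $\Lambda$. Multipliers are written $\lambda=(\eta,\gamma)\in\Lambda$. Let $A_i=(M_i,-R_i)\in\mathbb R^{J\times d}$ have rows $a_{ij}^\top$. For $X=(x_i)_i$ define

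$$q=\frac1I(b,-p),\qquad g(X)=\frac1I\sum_iA_i^\top x_i-q .$$

"With high probability" means with probability tending to one as $I\to\infty$. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $I$ or on the iteration number.

**3.2. The random model and the assumption.** The expected dual function, written for minimization, is

$$F(\lambda)=\mathbb E\max_j(-c_{1j}-a_{1j}^\top\lambda)+q^\top\lambda .$$

**Assumption 3.1.**

(a) $J,K,T$ and $q$ are fixed. The pairs $(c_i,A_i)$ are independent copies of a fixed random pair, and $A_i$ is bounded. The entries of $c_i$ are independent of each other and of $A_i$. Each has a finite mean and a density of bounded variation.

(b) $F$ has a stationary point $\lambda^\infty\in\operatorname{int}\Lambda$, and $H=\nabla^2F(\lambda^\infty)$ is positive definite.

Part (a) allows uniform and Gaussian costs and implies that $F$ is twice differentiable. The interiority in (b) says that every budget has a positive price. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $H$.

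Unless stated otherwise, fairness is enforced exactly, meaning that $h$ is the indicator function of $\{0\}$. The cases $K=0$ and $T=0$ are allowed. Let $\mathrm{opt}$ be the optimal cost per user of this problem, and define

$$\operatorname{err}(X)=\Big|\frac1I\sum_ic_i^\top x_i-\mathrm{opt}\Big|+\|\Pi g(X)\|.$$

This is the objective error plus the constraint violation, per user.

## 4. THE ALGORITHM AND THEORETICAL RESULTS

**4.1. B-PDHG and its dual form.** Write $s=\sigma I$ and $g^k=g(X^k)$. In our notation, Algorithm 1 of [9] is

$$\begin{aligned}
x_{ij}^{k+1}&\propto x_{ij}^k\exp\big(-\tau(c_{ij}+a_{ij}^\top\lambda^k)\big),\\
y^{k+1}&=\operatorname{Prox}_{\tau\beta h}(y^k-\tau\gamma^k),\\
\lambda^{k+1}&=\Pi\big(\lambda^k+s(2g^{k+1}-g^k)+\sigma(0,\,2y^{k+1}-y^k)\big).
\end{aligned}\tag{4.1}$$

We take $x_{ij}^0=1/J$ and a fixed $\lambda^0\in\Lambda$. Except in Theorem 4.4 we take $y^0=0$, so that $y^k=0$ for all $k$. Unrolling the first line gives

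$$x_{ij}^k\propto\exp\big(-\tau k(c_{ij}+a_{ij}^\top\bar\lambda^k)\big),\qquad\bar\lambda^k=\frac1k\sum_{l<k}\lambda^l.\tag{4.2}$$

The following heuristic explains the results and is not used in the proofs. Along an eigenvector of $H$ with eigenvalue $\mu$, the quantity $z=k(\bar\lambda^k-\lambda^\infty)$ approximately satisfies

$$\ddot z+\frac{s\mu}{k}\dot z+\frac{s\mu}{k}z=0 .$$

It therefore oscillates with amplitude $k^{1/4-s\mu/2}$, and the residual $g^k$ has amplitude $k^{-3/4-s\mu/2}$. The entropy adds a bias of order $(\tau k)^{-2}$.

An oscillating residual may be small by accident at an isolated iteration. We therefore study

$$\mathcal E_N=\max_{N\le k\le2N}\operatorname{err}(X^k).$$

**4.2. Theoretical guarantees.** Assumption 3.1 is in force throughout. Condition (1.2) implies $\tau\sigma\sum_i\|A_i\|^2\le1$. By the law of large numbers, with high probability it implies

$$\tau\sigma\le\Theta/I\tag{4.3}$$

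for a constant $\Theta$. Our lower bounds allow any fixed $\Theta$.

**Theorem 4.1** (Lower bound for all standard stepsizes)**.** *Let $\lambda^0\ne\lambda^\infty$ and $\Theta>0$. There is $c>0$ such that, with high probability,*

$$\mathcal E_N\ge cN^{-2}$$

*simultaneously for all $\tau,\sigma>0$ satisfying (4.3) and all $1\le N\le\sqrt I$.*

At the end of this range, $N^{-2}$ equals $1/I$, the weight of a single user.

**Theorem 4.2** (Dependence of the rate on the dual stepsize)**.** *Fix any $\tau,s>0$, let $\sigma=s/I$, and put $\rho_\pm=3/4+s\mu_\pm/2$.*

*(i) Let $\rho_+<2$ and $0<\zeta<1/\max\{\rho_+,2\rho_+-1\}$. For every $\lambda^0$ outside a Lebesgue null subset of $\Lambda$, there are $c,C>0$ such that, with high probability,*

$$cN^{-\rho_+}\le\mathcal E_N\le CN^{-\rho_-}\qquad(1\le N\le I^\zeta).$$

*The upper bound holds for every $\lambda^0$.*

*(ii) Let $\rho_->2$. For every $\lambda^0$ there are $c,C>0$ such that, with high probability,*

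$$cN^{-2}\le\mathcal E_N\le CN^{-2}\qquad\big(1\le N\le(I/\ln I)^{1/3}\big).$$

The exponents in (i) coincide when $H$ is a multiple of the identity, in particular when $d=1$. For any $s$, a sufficiently small fixed $\tau$ satisfies (1.2). Thus (ii) shows that the exponent in Theorem 4.1 is optimal. Taking $\zeta=(1-\delta)/\rho_+$ in (i) gives the following consequence.

**Corollary 4.1** (More iterations than users)**.** *Fix $\tau>0$, $0<s<1/(2\mu_+)$ and $\delta\in(0,1)$, and let $\sigma=s/I$. For almost every $\lambda^0$, with high probability some iterate with $k\ge\lfloor I^{(1-\delta)/\rho_+}\rfloor$ has total error $I\operatorname{err}(X^k)\ge cI^\delta$.*

The exponent $(1-\delta)/\rho_+$ tends to $4/3$ as $s,\delta\to0$. The next result shows that Theorem 4.1 fails without (4.3).

**Theorem 4.3** (Larger stepsizes)**.** *There are $C_0,C,\varepsilon_0>0$ such that the following holds with high probability. For every $\varepsilon\in[(\ln I)^6/I,\varepsilon_0]$, the stepsizes $\tau=1/\varepsilon$ and $\sigma=C_0\ln(1/\varepsilon)/I$ give $\mathcal E_N\le\varepsilon$ for some $N\le C\ln^5(1/\varepsilon)$.*

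**Remark 4.1.** Let $h$ be a norm, with dual norm $h_*$. If $\beta>h_*(\gamma^\infty)$, then with high probability the penalty is exact, so we keep the same error measure. If $y^0=0$, then $y^k$ stays at zero as long as $h_*(\gamma^k)\le\beta$. By Lemma A.4, the proofs of Theorems 4.1 and 4.2 therefore apply to all sufficiently large fixed $\beta$.

The experiments of [9] initialize $y^0=\sum_iR_i^\top x_i^0-p$. This vector has size of order $I$ unless the uniform allocation is fair in expectation. Such a start is much slower than $y^0=0$.

**Theorem 4.4** (Cold start of the fairness variable)**.** *Let $T\ge1$, let $h$ be a norm, and fix $\beta>h_*(\gamma^\infty)$ and $\Theta>0$. Suppose that $\lambda^0\neq\lambda^\infty$ and that $y^0/I$ converges in probability to a vector $\bar y\ne0$. There is $c>0$ such that, with high probability, $\mathcal E_N\ge c$ for all $\tau,\sigma$ satisfying (4.3) and all $2\le N\le c\sqrt I$.*

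## 5. AN EXPLICIT EXAMPLE

Suppose that every item must receive the same share of the users. Take $K=0$, $T=J-1$, $p=0$ and $R_i=R$, where the columns of $R$ form an orthonormal basis of $\mathbf 1^\perp$. Let the costs $c_{ij}$ be independent and uniform on $[\alpha_j,\alpha_j+1]$.

The vector $\alpha$ only translates the multiplier, so symmetry gives $\lambda^\infty=R^\top\alpha$. At this point every off-diagonal entry in (A.6) below equals $-1/(J-1)$. Hence

$$H=\frac J{J-1}\,\mathrm{Id},\qquad\rho_\pm=\rho=\frac34+\frac{sJ}{2(J-1)}.$$

For almost every $\alpha$, Theorem 4.2 applies to the initialization $\lambda^0=0$ used in [9]. Condition (1.2) holds for large $I$ exactly when $2(J-1)\tau s<1$.

Let $J=10$. With $\tau=1$, every admissible fixed $s$ gives an exact exponent $\rho\in(0.75,0.781)$. The last iterates are then slower than $1/N$, and the total error $I\mathcal E_N$ at $N=\lfloor I^{5/4}\rfloor$ still tends to infinity. With $s>9/4$ and $\tau<1/(18s)$, the exponent is the optimal value $2$, in the range of Theorem 4.2(ii).

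## 6. CONCLUSION

In the random model considered here, the best exponent that B-PDHG can reach with constant stepsizes satisfying (1.2) is $2$. Below that value, the exponent is governed by the dual stepsize and the dual curvature, and it approaches $3/4$ as the dual stepsize decreases. We have not determined the exact exponent when $\mu_-<\mu_+$ and $\rho_-<2$, or the behavior at $\rho_-=2$. Linesearch, restarts and smooth regularizers are also outside the present analysis.

## APPENDIX A. PROOFS OF THE MAIN RESULTS

### A.1. Preliminaries

Throughout, $I$ is sufficiently large and

$$\nu=\frac{\ln I}I,\qquad\chi_t=t^{-2}+\sqrt{\nu/t}+\nu .$$

For the multiplier $\lambda^*$ chosen in Lemma A.1, define

$$e_{ij}(w)=c_{ij}+a_{ij}^\top(\lambda^*+w),\qquad f_t(w)=\frac1{It}\sum_i\ln\sum_j\exp(-te_{ij}(w))+q^\top(\lambda^*+w).$$

The limit $f_\infty\le f_t$ is the sample dual function. We write $\nabla f_\infty$ for its subgradient obtained by breaking ties in favor of the smallest index.

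Let $X(t,w)$ be the allocation with $x_{ij}\propto\exp(-te_{ij}(w))$, so that $g(X(t,w))=-\nabla f_t(w)$. The margin $m_i(w)$ is the difference between the two smallest numbers among $e_{i1}(w),\dots,e_{iJ}(w)$.

**Lemma A.1.** *With probability at least $1-1/I$, there is an optimal primal-dual pair $(X^*,\lambda^*)$ with $g(X^*)=0$ and $\|\lambda^*-\lambda^\infty\|\le C\sqrt\nu$, for which $0$ minimizes $f_\infty$ and the following hold. For all $w,w'\in\mathbb R^d$, $\varrho\ge0$, $t>0$ and $\theta\in[\sqrt\nu,1]$,*

$$\frac1I\#\{i:m_i(w)\le\varrho\}\le C(\varrho+\nu),\qquad\frac1I\sum_ie^{-tm_i(w)}\le C(1/t+\nu),\tag{A.1}$$

$$\|\nabla f_t(w)-\nabla f_t(w')\|\le C(\|w-w'\|+\nu),\tag{A.2}$$

$$\|\nabla f_t(w)-\nabla f_t(w')-H(w-w')\|\le C\big(\|w\|+\|w'\|+1/t+\theta\big)\|w-w'\|+C\nu/\theta,\tag{A.3}$$

$$\|\nabla f_t(0)\|+\|\nabla f_t(w)-\nabla f_\infty(w)\|+t\|\partial_t\nabla f_t(w)\|\le C\chi_t .\tag{A.4}$$

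*Inequality (A.3) also holds for $t=\infty$. Moreover,*

$$\begin{aligned}\|\nabla f_t(w)\|&\ge c\min\{\|w\|,1\}-C\chi_t,\\ f_\infty(w)-f_\infty(0)&\ge c\|w\|\min\{\|w\|,1\}\quad\text{if }\|w\|\ge C\nu .\end{aligned}\tag{A.5}$$

*Proof.* *Step 1: expectations.* Let $\varphi(v)=\mathbb E\max_j(v_j-c_{1j})$, and let $\pi_j$ be the density of $c_{1j}$. For $j\ne l$,

$$\partial_j\partial_l\varphi(v)=-\int\pi_j(x+v_j)\,\pi_l(x+v_l)\prod_{m\ne j,l}\mathbb P(c_{1m}>x+v_m)\,dx.\tag{A.6}$$

The diagonal entries are determined by $\sum_j\partial_j\varphi=1$. A density of bounded variation is bounded, and its translates are Lipschitz in $L^1$. Hence $\nabla^2\varphi$ is bounded and Lipschitz.

For $z=(\lambda,v)$, let $j_i(z)$ be the first minimizer of $c_{ij}+a_{ij}^\top\lambda-v_j$ over $j$. Put

$$\Gamma(z)=q-\frac1I\sum_ia_{i,j_i(z)},\qquad\bar\Gamma(z)=\mathbb E\Gamma(z)=q-\mathbb E A_1^\top\nabla\varphi(v-A_1\lambda).$$

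Then $\bar\Gamma$ has a bounded Lipschitz derivative, and $\bar\Gamma(\cdot,0)=\nabla F$.

*Step 2: concentration.* We use the relative deviation inequalities of Vapnik and Chervonenkis [4, Section 5.1]. For a class of sets of fixed finite VC dimension, they give, with probability at least $1-1/I$,

$$|\mathbb P_I(\mathcal S)-\mathbb P(\mathcal S)|\le C\big(\sqrt{\nu\,\mathbb P(\mathcal S)}+\nu\big)$$

for all sets $\mathcal S$ in the class, where $\mathbb P_I$ is the empirical measure. Apply this to intersections of at most $2J$ open or closed half-spaces in the space of pairs $(c_i,A_i)$.

The event $m_i(w)\le\varrho$ lies in a union of at most $J^2$ slabs, each of probability at most $C\varrho$. This gives the first part of (A.1), for any center $\lambda^*$. Integration against $te^{-t\varrho}d\varrho$ gives the second.

For $j\ne l$, the event $\{j_i(z)=j,\ j_i(z')=l\}$ has probability at most $C\|z-z'\|$. Intersect it with the superlevel sets of each coordinate of $\pm(a_{ij}-a_{il})$, and integrate over the level. Argue similarly for $\{j_i(z)=j\}$. We obtain, for all $z,z'$,

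$$\|(\Gamma-\bar\Gamma)(z)-(\Gamma-\bar\Gamma)(z')\|\le C\big(\sqrt{\nu\|z-z'\|}+\nu\big),\qquad\|(\Gamma-\bar\Gamma)(z)\|\le C\sqrt\nu.\tag{A.7}$$

*Step 3: the optimal pair.* The vector $\Gamma(\lambda,0)$ is a subgradient of the sample dual function. By (A.7) and $H\succ0$, it points outward on a sphere of radius $C\sqrt\nu$ about $\lambda^\infty$. Hence a global minimizer $\lambda^*\in\operatorname{int}\Lambda$ lies in the enclosed ball.

The zero subgradient at $\lambda^*$ provides an allocation $X^*$, supported on the minimizing items, with $g(X^*)=0$. This pair is optimal, and $\mathrm{opt}=-f_\infty(0)$. By (A.1), at most $C\nu I$ users have ties at $\lambda^*$. Thus $\|\nabla f_\infty(0)\|\le C\nu$.

*Step 4: smoothing.* Let $\xi\in\mathbb R^J$ have independent centered standard Gumbel entries, with joint density $\pi$. The logit formula [13] and differentiation of the density of $\xi/t$ give

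$$\nabla f_t(w)=\mathbb E_\xi\Gamma(\lambda^*+w,\xi/t),\qquad t\partial_t\nabla f_t(w)=\mathbb E_\xi\big[Z\,\Gamma(\lambda^*+w,\xi/t)\big],$$

where $Z=J+\xi^\top\nabla\ln\pi(\xi)$. Both $\xi$ and $Z$ have all moments, and $\mathbb E\xi=0$, $\mathbb EZ=0$, $\mathbb E[Z\xi]=0$.

Now (A.2) and (A.3) follow from Step 1, (A.7) and $\sqrt{\nu x}\le\theta x+\nu/\theta$. Also,

$$\Gamma(\lambda,v)=\Gamma(\lambda,0)+\partial_v\bar\Gamma(\lambda,0)v+O\big(\|v\|^2+\sqrt{\nu\|v\|}+\nu\big).$$

The linear term cancels in both expectations, which proves (A.4).

Finally, use (A.3) with $t=\infty$, $w'=0$ and a small constant $\theta$. For small $w\neq0$ it gives

$$\langle\nabla f_\infty(w),w/\|w\|\rangle\ge c\min\{\|w\|,1\}-C\nu .$$

Monotonicity along rays extends this to all $w\neq0$. Combining it with (A.4), and integrating it along a ray, gives the two parts of (A.5). ∎

From now on we work on the event of Lemma A.1.

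**Lemma A.2.** *For $X=X(t,w)$ and $g=g(X)$,*

$$c\|g\|\le\operatorname{err}(X)\le C\big((1+\|w\|)\|g\|+\chi_t\big).\tag{A.8}$$

*If $t\le c/\nu$, then for every $w$,*

$$\operatorname{err}(X)\ge c(1+t)^{-2}.\tag{A.9}$$

*Proof.* Define

$$G_w=\frac1I\sum_{i,j}x_{ij}\big(e_{ij}(w)-\min_le_{il}(w)\big)=\frac1I\sum_ic_i^\top x_i+\langle\lambda^*+w,g\rangle+f_\infty(w),$$

and define $G_0\ge0$ in the same way with $e_{ij}(0)$, for the same $X$. The signed objective error is $G_0-\langle\lambda^*,g\rangle$. The budget prices are bounded away from zero, so

$$-\langle\lambda^*,g\rangle\ge c\|g-\Pi g\|-C\|\Pi g\|.$$

It follows that $c(G_0+\|g\|)\le\operatorname{err}(X)\le C(G_0+\|g\|)$. Next, $G_0\le G_w+\|w\|\|g\|$. From $xe^{-tx}\le Ct^{-1}e^{-tx/2}$ and (A.1), we get $G_w\le Ct^{-1}(1/t+\nu)\le C\chi_t$. This proves (A.8).

Let $t\le c/\nu$. By (A.1), $f_t(0)-f_\infty(0)\le C/(t(1+t))$. If $\|w\|\ge Q/t$ for a sufficiently large constant $Q$, then convexity and (A.5) yield

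$$\|g\|\ge\frac{f_\infty(w)-f_t(0)}{\|w\|}\ge c\min\{Q/t,1\}-\frac C{Q(1+t)}\ge\frac{c}{2(1+t)}.$$

Suppose instead that $\|w\|<Q/t$. Put $\varrho=\kappa/(1+t)$ for a small constant $\kappa$, and choose $w'$ with $\|w'\|=\varrho$. The ratio $\nu/\varrho$ is small, so (A.3) gives $\|\nabla f_\infty(w')-\nabla f_\infty(0)\|\ge c\varrho$. Hence at least $c\varrho I$ users change their best item between $0$ and $w'$.

Each of these users has $m_i(0)\le C\varrho$. By (A.1), at least half of them also have $m_i(0)\ge\kappa'\varrho$, for a small constant $\kappa'$. Since $t\varrho$ and $t\|w\|$ are bounded, each such user puts mass at least $c$ on the item that is second best at $\lambda^*$. Therefore $G_0\ge c\varrho^2$. ∎

We now turn to the dynamics. Put

$$v^k=\lambda^k-\lambda^*,\qquad w^k=\frac1k\sum_{l<k}v^l,\qquad u^k=-sg^k,\qquad r_k^2=\langle Hw^k,w^k\rangle+\frac{\|v^k\|^2}{sk}.$$

By (4.2), $X^k=X(\tau k,w^k)$ and $u^k=s\nabla f_{\tau k}(w^k)$. Thus

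$$w^{k+1}=w^k+\frac{v^k-w^k}{k+1},\qquad\lambda^{k+1}=\Pi(\lambda^k-2u^{k+1}+u^k).\tag{A.10}$$

We have $\|u^k\|\le Cs$. By (A.2) and (A.4), we also have $\|g^k\|\le C(\|w^k\|+\chi_{\tau k})$.

**Lemma A.3.** *Let $N\ge s$ and $\varepsilon=\max_{N\le k\le2N}\|g^k\|+\chi_{\tau N}$. If $\varepsilon\le c$, then $\|w^N\|\le C\varepsilon$ and $\|v^N\|\le C(1+\sqrt{sN})\varepsilon$. In particular, $r_N\le C\varepsilon$ if also $sN\ge1$.*

*Proof.* On the window $[N,2N]$, (A.5) gives $\|w^k\|\le C\varepsilon$, and (A.10) gives $\|v^{k+1}-v^k\|\le3s\varepsilon$. For $1\le n\le N$, the identity

$$\sum_{l=N}^{N+n-1}v^l=(N+n)w^{N+n}-Nw^N$$

then yields $\|v^N\|\le C\varepsilon(N/n+sn)$. Take $n=\lceil\min\{N,\sqrt{N/s}\}\rceil$. ∎

In the next two lemmas, $\tau\ge\tau_0$ for a fixed $\tau_0>0$. The constants depend on $\tau_0$ and $\lambda^0$, but not on $\tau$ or $s$. Put

$$S=1+s,\qquad\theta_k=S^2/\sqrt{sk}.$$

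**Lemma A.4.** *For $k\le\nu^{-2}$ we have $\|v^k\|\le CS^2$. If also $\theta_k\le1$, then $r_k\le C\theta_k$.*

*Proof.* Let $D_k=(\sigma/\tau)\sum_i\mathrm{KL}(x_i^*,x_i^k)$, where KL is the Kullback–Leibler divergence. As in [8, 9], the optimality conditions of the two updates give

$$\begin{aligned}D_{k+1}-D_k&\le\langle u^{k+1},v^k\rangle,\\ \tfrac12\|v^{k+1}\|^2-\tfrac12\|v^k\|^2&\le-\tfrac12\|v^{k+1}-v^k\|^2-\langle2u^{k+1}-u^k,v^{k+1}\rangle .\end{aligned}$$

Hence $W_k=D_k+\frac12\|v^k\|^2+\langle u^k,v^k\rangle$ satisfies $W_{k+1}\le W_k+\frac12\|u^{k+1}-u^k\|^2$.

Let $\bar W_k=S^2+\max\{0,W_0,\dots,W_k\}$. Then $\bar W_0\le CS^2$, and both $\|v^k\|^2$ and $\|w^k\|^2$ are at most $C\bar W_k$. By (A.2), (A.4) and (A.10),

$$\bar W_{k+1}\le\bar W_k+Cs^2\min\{1,\ \bar W_k/k^2+\nu^2\}.$$

Use the first alternative for $k\le S^2$ and the second afterwards. This gives $\bar W_k\le CS^4$ for $k\le\nu^{-2}$, and so $\|v^k\|\le CS^2$ and $D_k\le CS^4$.

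By (4.2) and $g(X^*)=0$,

$$D_k\ge sk\big(f_\infty(w^k)-f_\infty(0)\big)-(s/\tau)\ln J .$$

Therefore $f_\infty(w^k)-f_\infty(0)\le C\theta_k^2$. Since $\nu\le k^{-1/2}\le\theta_k$, (A.5) gives $\|w^k\|\le C\theta_k$. ∎

The key lemma bounds the decay of a modified energy from both sides. Define $B=\frac12\mathrm{Id}+sH$, $\tilde v^k=v^k+\frac32u^k$ and

$$U_k=\frac{\|\tilde v^k\|^2-\langle Bw^k,\tilde v^k\rangle}{sk}+2\big(f_{\tau k}(w^k)-f_{\tau k}(0)\big).$$

**Lemma A.5.** *There are constants $\kappa_0,C_1,C>0$ with the following property. Let $1\le k\le\nu^{-2}$, and let $\theta,\omega$ satisfy*

$$\max\{\theta_k,\sqrt\nu\}\le\theta\le\kappa_0/S,\qquad\chi_{\tau k}+\nu/\theta\le\omega\le\kappa_0/S .$$

*Then*

$$\tfrac12r_k^2-C\omega^2/\theta\le U_k\le2r_k^2+C\omega^2/\theta.\tag{A.11}$$

*Suppose also that one of the following conditions holds:*

$$\text{(a) }\ \sqrt k\,\nu/\theta\le\omega,\qquad\text{(b) }\ \tau(1+\tau k\nu)\|v^k\|+\tau\nu\sqrt k\le\theta .$$

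*Then*

$$(k+1)(U_{k+1}-U_k)\le-(2\rho_--C_1S\theta)U_k+CS\omega^2/\theta.\tag{A.12}$$

*If moreover $\lambda^{k+1}\in\operatorname{int}\Lambda$, then*

$$(k+1)(U_{k+1}-U_k)\ge-(2\rho_++C_1S\theta)U_k-CS\omega^2/\theta.\tag{A.13}$$

*Proof.* Omit the index $k$, and mark the index $k+1$ by $+$. Put

$$\bar u=\tfrac12(u+u^+),\qquad\bar r=r+\omega,\qquad\epsilon=\bar r(\theta\bar r+\omega)\le C(\theta r^2+\omega^2/\theta).$$

The inequality $\theta\ge\theta_k$ implies

$$S/k\le\theta^2,\qquad\sqrt{s/k}\le\theta,\qquad S/\sqrt{sk}\le\theta,\qquad S^2\sqrt{s/k}\le s\theta .$$

We also have $\|v\|\le\sqrt{sk}\,r$ and $\|w\|,\|w^+\|\le Cr$, and Lemma A.4 gives $r\le C\theta$. By (A.3) and (A.4),

$$\nabla f_t(w')=Hw'+O(\theta r+\omega)\qquad\text{for }\|w'\|\le Cr,\ \ \tau k\le t\le\tau(k+1).\tag{A.14}$$

In particular, each of $u,u^+,\bar u$ equals $sHw+O(s(\theta r+\omega))$, and $f_t(w')-f_t(0)=\frac12\langle Hw',w'\rangle+O(\epsilon)$. Substitution gives $U_k=r^2+O(\epsilon)$, which proves (A.11).

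Set $\Psi(n,z)=sn\big(f_{\tau n}(z/n)-f_{\tau n}(0)\big)$ for real $n>0$. Then

$$E_k:=\tfrac12skU_k=\tfrac12\|\tilde v\|^2+\Psi(k,kw)-\tfrac12\langle Bw,\tilde v\rangle .$$

We first compute the change of these three terms with the projection in (A.10) omitted. In that case $\tilde v^+=\tilde v-\bar u$.

*The first term.* Its change is

$$-\langle\bar u,v\rangle-\tfrac32\langle\bar u,u\rangle+\tfrac12\|\bar u\|^2=-\langle\bar u,v\rangle-s^2\|Hw\|^2+O(s^2\epsilon).\tag{A.15}$$

*The second term.* With $t=\tau n$ and $w'=z/n$,

$$\partial_n\Psi=s\big[f_t(w')-f_t(0)-\langle\nabla f_t(w'),w'\rangle+t\partial_t(f_t(w')-f_t(0))\big].$$

By (A.4) and (A.14),

$$\Psi(k+1,kw)-\Psi(k,kw)=-\tfrac s2\langle Hw,w\rangle+O(s\epsilon).\tag{A.16}$$

It remains to move $z$ from $kw$ to $kw+v=(k+1)w^+$. Let $Y(x)=\nabla f_{\tau(k+1)}\big((kw+xv)/(k+1)\big)$. The resulting change is $s\int_0^1\langle Y(x),v\rangle dx$, and

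$$\int_0^1Y-\frac{\bar u}s=\Big[\int_0^1Y-\frac{Y(0)+Y(1)}2\Big]+\frac12\Big[Y(0)-\frac us\Big].$$

In case (a), (A.2)–(A.4) bound the two brackets by $C(\theta\|v\|/k+\omega/\sqrt k)$ and $C(\bar r/k+\omega/\sqrt k)$.

In case (b), note that the second and third cumulants of $a_{ij}$, with $j$ drawn from the $i$th block of $X(t,w')$, are $O(e^{-tm_i(w')})$. By (A.1), $\|\nabla^2f_t\|\le C(1+t\nu)$ and $\|\nabla^3f_t\|\le Ct(1+t\nu)$ everywhere. The trapezoidal rule bounds the first bracket by

$$C\tau(1+\tau k\nu)\|v\|^2/k\le C\theta\|v\|/k .$$

The Hessian bound and (A.4) bound the second by $C(\bar r/k+\tau\nu r)\le C(\bar r/k+\theta r/\sqrt k)$.

Multiplying by $s\|v\|\le s\sqrt{sk}\,r$, we obtain in both cases

$$\Psi(k+1,kw+v)-\Psi(k+1,kw)=\langle\bar u,v\rangle+O(sS\epsilon).\tag{A.17}$$

*The third term.* The change of $\frac12\langle Bw,\tilde v\rangle$ is

$$\frac{\langle B(v-w),\tilde v-\bar u\rangle}{2(k+1)}-\frac12\langle Bw,\bar u\rangle=\frac{\langle Bv,v\rangle}{2k}-\frac s2\langle BHw,w\rangle+O(sS\epsilon).\tag{A.18}$$

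Indeed, $\tilde v-\bar u=v+O(s\bar r)$, so the error in the first summand is $O\big((sS/k+S^2\sqrt{s/k})\bar r^2\big)$.

Add (A.15)–(A.17) and subtract (A.18). Since $s^2H^2+\frac s2H=sBH$,

$$\frac2s(E_{k+1}-E_k)=-\Big(\frac{\langle Bv,v\rangle}{sk}+\langle BHw,w\rangle\Big)+O(S\epsilon).$$

The expression in parentheses lies between $(2\rho_--1)r^2$ and $(2\rho_+-1)r^2$. Furthermore,

$$(k+1)(U_{k+1}-U_k)=\frac2s(E_{k+1}-E_k)-U_k .$$

Together with $U_k=r^2+O(\epsilon)$ and (A.11), this proves (A.12) and (A.13) for the unprojected step.

If $\lambda^{k+1}$ is interior, the projection is inactive. In general, $E_{k+1}$ depends on $v^+$ only through $\frac12\|v^+-v_\circ\|^2$, where $v_\circ=\frac12Bw^+-\frac32u^+$. Since $\|v_\circ\|\le CS\bar r\le C\kappa_0$, we have $\lambda^*+v_\circ\in\Lambda$ when $\kappa_0$ is small. The projection therefore cannot increase $E_{k+1}$, and (A.12) remains valid. ∎

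We shall sum these inequalities in the following elementary way. If $(k+1)(U_{k+1}-U_k)\le-\alpha_kU_k+\phi_k$ and $\alpha_k<k+1$ for $n\le k<N$, then

$$U_N\le P_N\Big(U_n+\sum_{k=n}^{N-1}\frac{\phi_k}{(k+1)P_{k+1}}\Big),\qquad P_k=\prod_{l=n}^{k-1}\Big(1-\frac{\alpha_l}{l+1}\Big).\tag{A.19}$$

The same holds with $\ge$ in both the recursion and the conclusion. If $\alpha_k=\alpha+O(k^{-a})$ with $a>0$ and $\alpha$ bounded, then for large $n$ the product $P_k$ is within constant factors of $(n/k)^\alpha$.

### A.2. Proof of Theorem 4.1

Let $\tau_1\ge\max\{1,\Theta\}$ be a large constant, chosen last. If $\tau\le\tau_1$, then (A.9) with $t=\tau N$ proves the claim.

Assume that $\tau>\tau_1$. Then $s\le\Theta/\tau_1\le1$ and $\chi_{\tau k}\le\chi_{\tau_1}$. Both can be made as small as needed by enlarging $\tau_1$ and $I$. We use the lemmas with $\tau_0=1$, so their constants do not depend on $\tau_1$.

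*Step 1: the first $O(1/s)$ iterations.* Put $L_k=\|v^k\|+sk\|w^k\|$. We have $\|v^0\|\ge c$ and $\|v^{k+1}-v^k\|\le Cs$. Thus there is a constant $\kappa>0$ such that $L_k\ge\|v^0\|/2$ for $k\le2\kappa/s$.

For $k\ge\kappa/s$, both $\|w^k\|$ and $\|w^{k+1}\|$ are at most $CL_k$. Hence (A.10) gives

$$L_{k+1}\ge(1-Cs)L_k-Cs\chi_{\tau_1}.$$

Consequently, for each fixed $Q\ge1$ there is $\kappa_Q>0$ such that, for all sufficiently large $\tau_1$ and $I$,

$$L_k\ge\kappa_Q\qquad(1\le k\le2Q/s).\tag{A.20}$$

*Step 2: slow decay afterwards.* Fix $\theta\le\kappa_0/2$ with $2C_1\theta\le1/8$, and arrange that $s\mu_+\le1/8$. Let $Q_0$ be a large constant. For $Q_0/s\le k\le2\sqrt I$, Lemma A.5 applies in case (a) with $\omega=C/k$. The two coefficients $2\rho_\pm\pm C_1S\theta$ lie in $[11/8,7/4]$.

By (A.11), (A.12) and (A.19), $r_k^2\le C(sk)^{-11/8}$ in this range. Hence $\|v^k\|^2\le C(sk)^{-3/8}$. Choose a constant $Q\ge Q_0$ such that $\lambda^k\in\operatorname{int}\Lambda$ for $n\le k\le2\sqrt I$, where $n=\lceil Q/s\rceil$.

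By (A.20), $r_n\ge c$. Since $n\ge1/s$ is as large as needed, (A.13) and (A.19) give

$$U_N\ge c(n/N)^{7/4}(U_n-Cn^{-2})\ge c(n/N)^{7/4}\qquad(n\le N\le\sqrt I).$$

By (A.11), $r_N\ge c(n/N)^{7/8}$ for these $N$.

*Step 3: the error.* If the number $\varepsilon$ in Lemma A.3 exceeds the threshold of that lemma, then $\mathcal E_N\ge c$ by (A.8). Otherwise the lemma applies.

For $N<n$, it gives $\kappa_Q\le L_N\le CQ(\mathcal E_N+\chi_{\tau_1})$, so again $\mathcal E_N\ge c$. For $N\ge n$, it gives $c(n/N)^{7/8}\le C(\mathcal E_N+1/N)$. As $n$ is large, this implies $\mathcal E_N\ge cN^{-7/8}$. In every case $\mathcal E_N\ge cN^{-2}$. ∎

### A.3. Proof of Theorem 4.2

Constants may now depend on $\tau$ and $s$. For bounded $N$, all the claims follow from Lemmas A.2 and A.4.

*Part (ii).* Fix a small $\theta$ such that $2\rho_--C_1S\theta>4$. For all sufficiently large $k\le2\nu^{-1/3}$, Lemma A.5 applies in case (a) with $\omega=Ck^{-2}$. Then (A.12) and (A.19) give $U_k\le Ck^{-4}$, so $r_k\le Ck^{-2}$. The two claimed bounds follow from (A.8) and (A.9).

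*Part (i), upper bound.* By the condition on $\zeta$, there is $a\in(0,1/4)$ such that $\rho_++a\le2$ and

$$\nu\le Ck^{-\max\{\rho_+,\,2\rho_+-1\}-2a}\qquad(k\le2I^\zeta).$$

The choices $\theta=k^{-a}$ and $\omega=Ck^{-\rho_+-a}$ satisfy the first hypotheses of Lemma A.5 for $k_0\le k\le2I^\zeta$, where $k_0$ is a large constant. Note that $\omega^2/\theta=Ck^{-2\rho_+-a}$.

Condition (a) holds up to any fixed index $k_1$ when $I$ is large. Condition (b) holds whenever $k\ge k_0$ and $\|v^k\|\le k^{-1/4}$, because $\nu\le Ck^{-3/4-2a}$.

If (A.12) holds at the indices $k_0,\dots,k-1$, then (A.19) and (A.11) give

$$r_k\le Ck^{-\rho_-},\qquad\|v^k\|\le Ck^{1/2-\rho_-},\tag{A.21}$$

with $C$ independent of $k_1$. Since $\rho_->3/4$, we can choose $k_1$ so that the last bound is at most $k^{-1/4}$ for $k\ge k_1$. By induction, (A.12) and (A.21) hold throughout $k_0\le k\le2I^\zeta$. The upper bound now follows from (A.8).

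*Part (i), lower bound.* After enlarging $k_1$, the multipliers $\lambda^k$ are interior for $k_1\le k\le2I^\zeta$. By (A.13) and (A.19),

$$U_N\ge P_N\big(U_n-Cn^{-2\rho_+-a}\big),\qquad P_N\ge c(n/N)^{2\rho_+}\qquad(k_1\le n\le N\le I^\zeta).\tag{A.22}$$

Define the *population orbit* by (4.1) and (4.2), with the average over users in $g^k$ replaced by an expectation. Denote its residuals by $\bar g^k$. For each fixed $k$, the allocation (4.2) is uniformly Lipschitz in $\bar\lambda^k$. The law of large numbers and induction therefore give $g^k\to\bar g^k$ in probability. Call $\lambda^0$ *exceptional* if $\bar g^k=o(k^{-\rho_+})$.

If $\lambda^0$ is not exceptional, there are $\kappa>0$ and arbitrarily large $n$ with $\|\bar g^n\|\ge2\kappa n^{-\rho_+}$. Fix such an $n$, sufficiently large. With high probability $\|g^n\|\ge\kappa n^{-\rho_+}$, and hence $r_n\ge cn^{-\rho_+}$ and $U_n\ge cn^{-2\rho_+}$.

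Now (A.22) and (A.11) give $r_N\ge cN^{-\rho_+}$ for $n\le N\le I^\zeta$. Since $\chi_{\tau N}\le CN^{-\rho_+-a}$, Lemma A.3 and (A.8) yield $\mathcal E_N\ge cN^{-\rho_+}$. It remains to show that the exceptional set is null.

*Any two exceptional orbits eventually coincide.* For the population orbit, (A.2)–(A.5) and Lemma A.3 hold with $\nu=0$ and $\lambda^*=\lambda^\infty$, by the same proofs with $\Gamma=\bar\Gamma$. An exceptional orbit thus has $r_k=o(k^{-\rho_+})$. In particular $v^k\to0$, and its projections are eventually inactive.

Now let $(w^k,v^k)$ denote the difference of two exceptional orbits, and define $r_k$ from this difference. By (A.3) with $\theta\downarrow0$, for large $k$,

$$w^{k+1}=w^k+\frac{v^k-w^k}{k+1},\qquad v^{k+1}=v^k-sH(2w^{k+1}-w^k)+O(k^{-3/4}r_k).$$

Define $U_k$ for this difference using the exact quadratic $f_t(w)=\frac12\langle Hw,w\rangle$ and $u^k=sHw^k$. For a quadratic, (A.14) has no error term and needs no a priori bound. The computation in Lemma A.5 therefore applies with $\nu=\omega=0$ and $\theta=\theta_k$.

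The extra perturbation of $v^{k+1}$ changes $(k+1)U_{k+1}$ by $O(k^{-1/4}r_k^2)$. Hence, for large $k$,

$$\tfrac12r_k^2\le U_k\le2r_k^2,\qquad(k+1)(U_{k+1}-U_k)\ge-(2\rho_++Ck^{-1/4})U_k .$$

If $r_n>0$ for some large $n$, then (A.19) gives $\liminf_k k^{\rho_+}r_k>0$. This contradicts $r_k=o(k^{-\rho_+})$, so the two orbits eventually coincide.

*The exceptional set is null.* Suppose that it is nonempty. Fix one exceptional orbit, and let $z_*^k$ be its partial sums $\sum_{l<k}\lambda^l$. Every exceptional $\lambda^0$ then satisfies $\sum_{l<k}\lambda^l=z_*^k$ for some $k\ge1$.

Fix $k$, and fix which coordinates are set to zero by each of the first $k-1$ projections. Replace those projections by the corresponding linear coordinate projections. This defines a map $\lambda^0\mapsto\sum_{l<k}\lambda^l$ on all of $\mathbb R^d$.

This map is real analytic. Indeed, since $A_i$ is bounded, the allocation (4.2) extends holomorphically, with a uniform bound, to a complex strip independent of the user's data. The map is also nonconstant. The residuals are bounded, so it differs by a bounded function from a diagonal linear map whose diagonal entries are at least one.

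The level sets of a nonconstant real analytic map on $\mathbb R^d$ are null. A countable union over $k$ and the projection patterns completes the proof. ∎

### A.4. Proof of Theorem 4.3

Here $\tau=1/\varepsilon\ge1$ and $s=C_0\ln(1/\varepsilon)\ge1$. Put $\theta=\min\{\kappa_0,1/C_1\}/S$ and $n=\lceil Qs^5\rceil$, where the constant $Q$ is so large that $\theta_n\le\theta$. Let $\omega=\chi_\tau+2\sqrt n\,\nu/\theta$. Since $s\le C_0\ln I$ and $\varepsilon\ge(\ln I)^6/I$,

$$\sqrt s\,\omega\le C\big(\sqrt s\,\varepsilon^2+\sqrt{s\nu\varepsilon}+s^4\nu\big).$$

For fixed $C_0$, this is an arbitrarily small multiple of $\varepsilon$ when $\varepsilon_0$ is small and $I$ is large.

Lemma A.5 therefore applies in case (a) for $n\le k\le4n$. The coefficient $\alpha=2\rho_--C_1S\theta$ satisfies $s\mu_-\le\alpha\le Cs<n$. By (A.12), for $2n\le k\le4n$,

$$U_k\le e^{-\alpha/2}|U_n|+\frac{CS\omega^2}{\theta\alpha}\le Ce^{-s\mu_-/2}+Cs\omega^2 .$$

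Now (A.11) and (A.8) give $\mathcal E_{2n}\le C(e^{-s\mu_-/4}+\sqrt s\,\omega)$. With $C_0=8/\mu_-$ and $\varepsilon_0$ small, this is at most $\varepsilon$. ∎

### A.5. Proof of Theorem 4.4

Formula (4.2) and Lemmas A.1 and A.2 do not involve $y^k$ and remain valid. Let $2\le N\le\varepsilon\sqrt I$, where $\varepsilon$ is a small constant. With high probability, $\|y^0/I-\bar y\|\le\varepsilon$. Suppose that $\mathcal E_N\le\varepsilon$.

By (A.9), $\tau N\ge c\min\{\varepsilon^{-1/2},1/\nu\}$, so $\chi_{\tau N}\le C\varepsilon$ for large $I$. By (A.5) and (A.8),

$$\|g^k\|+\|w^k\|\le C\varepsilon\qquad(N\le k\le2N).\tag{A.23}$$

Let $L=\max_{k\le2N}\|\lambda^k-\lambda^0\|$. The proximal map of a norm is nonexpansive and fixes zero, so $\|y^{k+1}\|\le\|y^k\|+\tau\|\gamma^k\|$. With (4.3), this gives $\sigma\|y^k\|\le Cs+CN(1+L)/I$ for $k\le2N$. Summing the multiplier updates yields

$$L\le CsN+C\varepsilon^2(1+L),\qquad\text{and hence}\qquad L\le C(sN+\varepsilon^2).$$

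On the other hand, $L\ge\|v^0\|-\|w^N\|\ge c$ by (A.23). Therefore $sN\ge c$, and (4.3) gives $\tau\le CN$.

The subgradients of $h$ are bounded, so $\|y^{k+1}-y^k\|\le C\tau(1+L)\le CN$. Thus $y^k/I=\bar y+O(\varepsilon)$ for $k\le2N$. The $\gamma$-coordinates are not projected, so (4.1) and (A.23) imply

$$\langle\gamma^{k+1}-\gamma^k,\bar y\rangle\ge s\|\bar y\|^2/2\qquad(N\le k<2N).$$

Put $n=\lfloor N/2\rfloor$ and consider the identity

$$\sum_{l=N}^{N+n-1}(v^{l+n}-v^l)=(N+2n)w^{N+2n}-2(N+n)w^{N+n}+Nw^N .$$

The left side has norm at least $csn^2\ge cN$. By (A.23), the right side has norm at most $C\varepsilon N$. These constants do not depend on $\varepsilon$, so a sufficiently small $\varepsilon$ gives a contradiction. ∎
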